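\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Kl}{\underline{K}}
\newcommand{\ee}{\mathfrak{e}}
\def\*#1{\mathbf{#1}}
\def\+#1{\boldsymbol{#1}}
\numberwithin{equation}{section}

\begin{document}
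\title{\textbf{Breaks, Kinks or Drift?\\ How Many Structural Changes a Panel Can Rule Out}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coefficient that moves over time can be described by dated changes or by continual drift. We determine when a fixed-effects panel can tell the two descriptions apart. The null hypothesis allows $K$ kinks, or $K$ level breaks, of any size and at any dates. Let $n$ be $NT$ times the squared amplitude of the drift. The largest $K$ for which the kink model can be rejected is of order $n^{4/7}$ under a random walk, $n^{4/15}$ under integrated Brownian motion and $n^{2/9}$ under a smooth deterministic path, in each case capped at $T$. These are three points of a curve that we derive over the whole scale of fractional Gaussian drifts, for both kinks and breaks. Below the threshold, rejection is delivered by a lower confidence bound for the number of changes that is valid in finite samples under heteroskedasticity and serial correlation. Above it, we construct random paths with $K$ changes whose data approach those of the drift model in total variation. Until the cap binds, the threshold exceeds by a power of $n$ the number of changes that any valid method can locate.
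\end{abstract}

\section{Introduction}\label{sec:intro}

Economists often agree that a relationship has changed and disagree about how. The same decades of American monetary policy have been read as a few switches of regime \citep{SimsZha} and as a slow drift of coefficients \citep{CogleySargent}. The first reading supplies dates, which invite an explanation by particular events. Under the second there is nothing to date. Panel methods exist for both. \citet{QianSu} estimate level breaks, and \citet{LiChenGao} estimate smooth coefficient functions. Between them, \citet{Kaddoura} proposes a continuous piecewise-linear path, and shows that its kinks are recovered exactly when $N$ is large enough. He argues for kinks over smooth time variation because they provide dates and slopes that can be interpreted.

That interpretation requires the kink model to be true, and a good fit is no evidence that it is. Enough kinks approximate any continuous path, and break estimators are known to find dates in a random walk \citep{Nunes}. This paper asks whether the data can decide. If the coefficient in fact drifts, for which $K$ can we reject \emph{every} path with at most $K$ kinks? Beyond which $K$ is the choice between kinks and drift out of reach of any statistic?

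The existing theory of structural change addresses other questions. \citet{BaiPerron} test a fixed number of well-separated breaks against one more, and \citet{ChenHong} test constancy against smooth change. \citet{ElliottMuller} show that a wide class of processes with many breaks, which includes the random walk, leads to asymptotically equivalent optimal tests of constancy. Their instabilities are local, so the information about the path stays bounded, whereas in a panel it grows with $N$. The localisation theory for piecewise polynomials \citep{YuChatterjeeXu} allows many changes, but assumes that each is large enough to be detected.

Closer to our question are lower confidence bounds for the number of changes. One-sided inference on a measure of complexity goes back to \citet{Donoho}, and \citet{Frick} obtain such a bound for breaks from local tests. \citet{Fryzlewicz} and \citet{Gavioli} cover kinks as well. They report disjoint intervals that each contain a change with joint confidence, and the number of intervals is the bound. We show that under drift every method of this last kind falls short of what is possible by a power of the sample size. Aggregating evidence that is too weak to be located is also central to tests of sparsity \citep{CarpentierVerzelen} and of histogram structure \citep{Canonne}. Those papers study worst-case alternatives at a given distance from the null. We know of no earlier determination of the threshold for the drift models used in econometrics.

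Our procedure estimates no dates. It forms differences of block means of the coefficient path at two time scales, and estimates the sums of their squares and fourth powers by multiplying estimates from independent groups of units. At the coarser scale these sums show that the total absolute change is large. At the finer scale they show that the sum of squared changes is small. Both can hold only if there are many changes. Ratios of norms have been used to measure sparsity \citep{Lopes}, and fourth powers at two frequencies to detect jumps \citep{AitSahaliaJacod}.

We make three contributions. The first is the confidence bound, which needs only second moments and an upper bound on the error covariance. The second, and the main one, is a matching impossibility theorem. It uses the method of moment matching \citep{Lepski,CaiLow}. The difficulty is that the slow movements of the drift are observed precisely, so an imitation must follow them with few changes while its remaining fluctuations match three Gaussian moments \emph{conditionally} on those movements. We achieve this with random quadrature rules. The two results give the order of the threshold with no logarithmic gap. The third contribution is the limit on locating changes. It shows that a panel can establish the presence of far more changes than it can date, which makes a model with a few dated kinks refutable.

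Section~\ref{sec:model} describes the competing models and an inequality that separates them. Section~\ref{sec:estimator} defines the confidence bound. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Model}\label{sec:model}

For $i=1,\ldots,N$ and $t=1,\ldots,T$, with $T$ even for convenience, let
\begin{align}
y_{i,t}=\mu_i+\*x_{i,t}'\+\beta_t+\varepsilon_{i,t},\label{eq:dgp}
\end{align}
where $\mu_i$ is a fixed effect and $\*x_{i,t}\in\R^p$. The coefficient of interest, $\theta_t$, is the first element of $\+\beta_t$. The other elements may vary over time without restriction. Write $\nabla\theta_t:=\theta_{t+1}-\theta_t$, fix $q\in\{1,2\}$, and define
\[
K_q(\theta):=\#\{t\le T-q:\nabla^q\theta_t\neq0\}.
\]
This counts level breaks when $q=1$ and kinks when $q=2$. We treat the two cases together and speak of \emph{changes}. The null hypothesis is
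\[
\mathrm H_0(K):\quad K_q(\theta)\le K .
\]
Neither the sizes nor the spacing of the changes is restricted. For $q=2$ the null contains the common-kink and component-wise models of \citet{Kaddoura} with at most $K$ kinks, including his representation of a break by two adjacent kinks.

\begin{definition}[Drift of smoothness $s$]\label{def:drift}
Let $0<s\le q$ and $\tau>0$. The coefficient drifts with smoothness $s$ and amplitude $\tau$ if $\theta_t=\varpi_t+\tau f(t/T)$, where $\varpi$ is an unknown polynomial in $t$ of degree less than $q$ and $f$ is as follows.
\begin{enumerate}[label=(\alph*)]
\item If $s<q$, then $f$ is a centred Gaussian process, independent of the errors. For some constant $c_f>0$,
\begin{align}
\Var\Bigl(\sum_jc_jf(u_j)\Bigr)=\frac{c_f}{2\pi}\int_\R\Bigl|\sum_jc_je^{\mathrm i\omega u_j}\Bigr|^2|\omega|^{-2s-1}\,d\omega\label{eq:spectral}
\end{align}
for every \emph{contrast}, that is, whenever $\sum_jc_ju_j^l=0$ for $0\le l<q$.
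\item If $s=q$, then $f\in C^q[0,1]$ is a fixed function and $f^{(q)}$ is not identically zero.
\end{enumerate}
\end{definition}

With $s=1/2$, the coefficient is a random walk, as in \citet{CooleyPrescott}. With $s=3/2$, $f$ is integrated Brownian motion, the continuous-time version of the trend model of \citet{HodrickPrescott}. Fractional Brownian motions and their integrals give the other noninteger values of $s$. Part (b) is the setting of nonparametric time-varying coefficient models. It also applies, path by path, to any random drift with $q$ continuous derivatives.

Let $h$ be a power of two such that $M_h:=\lfloor T/h\rfloor-q\ge1$. Let $\bar\theta_k(h)$ be the mean of $\theta_t$ over $(k-1)h<t\le kh$. With $\nabla$ now acting on $k$, put
\begin{align}
g_k(h):=h^{1-q}\,\nabla^q\bar\theta_k(h),\qquad S_r(h):=\sum_{k=1}^{M_h}|g_k(h)|^r .\label{eq:g}
\end{align}

\begin{proposition}[Counting changes from two scales]\label{prop:count}
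For every path and all such block lengths $h\le H$,
\begin{align}
S_2(H)^3\le(q+1)\,K_q(\theta)\,S_4(H)\,S_2(h).\label{eq:count}
\end{align}
\end{proposition}

\begin{proof}
Let $\mathsf F$ be the forward shift and $\mathsf U_h:=1+\mathsf F+\cdots+\mathsf F^{h-1}$. Since $\mathsf F^h-1=\mathsf U_h\nabla$,
\begin{align}
g_k(h)=h^{-q}\bigl(\mathsf U_h^{q+1}\nabla^q\theta\bigr)_{(k-1)h+1}.\label{eq:gspline}
\end{align}
The degree of $\mathsf U_h^{q+1}$ is less than $(q+1)h$, so each change enters at most $q+1$ of the $g_k(h)$. The Cauchy--Schwarz inequality gives $S_1(h)^2\le(q+1)K_q(\theta)S_2(h)$.

Next, $\mathsf U_{2h}=(1+\mathsf F^h)\mathsf U_h$ yields the usual refinement relation for B-splines,
\[
g_k(2h)=2^{-q}\sum_{l=0}^{q+1}\binom{q+1}{l}g_{2k-1+l}(h).
\]
The binomial coefficients with $l$ of a given parity sum to $2^q$. Hence $S_1(2h)\le S_1(h)$, and so $S_1(H)\le S_1(h)$. Finally, $S_2(H)^3\le S_1(H)^2S_4(H)$ by H\"older's inequality.
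\end{proof}

\section{Estimator}\label{sec:estimator}

\subsection{Preliminary estimates}

Divide the units into four groups $\mathcal G_1,\ldots,\mathcal G_4$. For $k=1,\ldots,T/2$, differencing within a pair of dates removes the fixed effect:
\[
y_{i,2k}-y_{i,2k-1}=\*x_{i,2k}'\+\beta_{2k}-\*x_{i,2k-1}'\+\beta_{2k-1}+\varepsilon_{i,2k}-\varepsilon_{i,2k-1}.
\]
Running this cross-sectional regression by least squares, for each pair and each group, gives four estimates $\widehat\theta^{(1)},\ldots,\widehat\theta^{(4)}$ of the path. Let $\widehat g^{(a)}_k(h)$ be computed from $\widehat\theta^{(a)}$ as in \eqref{eq:g}, and set
\[
\widehat S_r(h):=\sum_{k=1}^{M_h}\prod_{a=1}^r\widehat g_k^{(a)}(h),\qquad r\in\{2,4\}.
\]
If the groups are independent, $\widehat S_r(h)$ is unbiased for $S_r(h)$ whatever the serial correlation of the errors. No noise variance has to be subtracted.

\subsection{A lower confidence bound}

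Fix a level $\alpha\in(0,1)$ and a set $\mathcal H$ of block lengths. With the constants $\underline c$ and $\bar\sigma$ of Section~\ref{sec:assumptions}, define
\[
v_h:=\frac{2\bar\sigma^2}{\underline cN}\,4^qh^{1-2q},\qquad \nu_r(h):=M_h^{1/2}v_h^{r/2},\qquad\varkappa:=\frac{2|\mathcal H|}{\alpha}.
\]
Lower and upper confidence limits for $S_r(h)$ are
\[
\underline S_r(h):=\tfrac23\bigl(\widehat S_r(h)-220\varkappa^2\nu_r(h)\bigr)_+,\qquad
\overline S_r(h):=2\bigl(\widehat S_r(h)_++220\varkappa^2\nu_r(h)\bigr),
\]
where $x_+:=\max\{x,0\}$. Inserting them in \eqref{eq:count} gives
\begin{align}
\Kl:=\frac1{q+1}\max_{h,H\in\mathcal H,\ h\le H}\ \frac{\underline S_2(H)^3}{\overline S_4(H)\,\overline S_2(h)} .\label{eq:Kl}
\end{align}
We reject $\mathrm H_0(K)$ when $\Kl>K$. The constants come from Chebyshev's inequality and are very conservative. They are meant to establish the optimal order under weak assumptions, and we have not calibrated them for small samples.

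\section{Asymptotic results}\label{sec:results}

Limits are taken as $T\to\infty$, with $N$ and $\tau$ allowed to depend on $T$. The letters $c$ and $C$ denote positive constants that do not depend on $N$, $T$ or $\tau$. We write $a\asymp b$ if $c\le a/b\le C$, $a\wedge b$ for the minimum, and $\preceq$ for the positive semidefinite order. The information about the drift is measured by
\[
n:=NT\tau^2 .
\]

\subsection{Assumptions}\label{sec:assumptions}

\begin{assumption}[Regressors]\label{ass:x}
The regressors are nonrandom. With $\*w_{i,k}:=[\*x_{i,2k-1}',\*x_{i,2k}']'$, there are constants $\underline c,\bar c>0$ such that, for all $a$, $k$ and $t$,
\[
\frac1N\sum_{i\in\mathcal G_a}\*w_{i,k}\*w_{i,k}'\succeq\underline c\,\*I_{2p},\qquad\frac1N\sum_{i=1}^N\*x_{i,t}'\*x_{i,t}\le\bar c .
\]
\end{assumption}

\begin{assumption}[Errors]\label{ass:e}
The errors have mean zero and are independent across the four groups. The covariance matrix of the stacked errors of each group is at most $\bar\sigma^2\*I$, for a known constant $\bar\sigma$.
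\end{assumption}

\begin{assumption}[Information]\label{ass:n}
We have $n\ge T^{c}$ for some $c>0$.
\end{assumption}

Assumption~\ref{ass:x} is the rank condition of \citet{Kaddoura}, imposed on adjacent dates and within each group. Strictly exogenous random regressors are handled by conditioning. Assumption~\ref{ass:e} permits heteroskedasticity, serial correlation and dependence within groups, all of unknown form. Overstating $\bar\sigma$ by a constant factor does not affect any rate below. Assumption~\ref{ass:n} is used only to absorb logarithms of $T$.

The impossibility results are proved for \emph{Gaussian errors}, by which we mean independent $\mathcal N(0,\sigma^2)$ errors with $\sigma>0$ fixed. They hold even if $\sigma$, the fixed effects and the other coefficients are known.

\subsection{The threshold}

Define
\begin{align}
m_4:=T\wedge n^{4/(8s+3)},\qquad m_2:=T\wedge n^{2/(4s+1)},\qquad\lambda:=2s-2q+1,\label{eq:m}
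\end{align}
and
\begin{align}
K^*:=\begin{cases}m_4,&0<s\le q-\tfrac12,\\[2pt] m_4^{1-\lambda}\,m_2^{\lambda},&q-\tfrac12<s\le q.\end{cases}\label{eq:Kstar}
\end{align}
With $M$ blocks, the signal-to-noise ratio of one estimated difference is of order $\ee=nM^{-2s-1}$. A single difference is visible while $\ee\ge1$, that is, up to $M=n^{1/(2s+1)}$. The sum of fourth powers is visible while $\ee^2\ge M^{-1/2}$, which gives $m_4$. The sum of squares is visible while $\ee\ge M^{-1/2}$, which gives $m_2$, the resolution familiar from nonparametric testing \citep{IngsterSuslina}. Let $H^*$ and $h^*$ be the smallest powers of two that are at least $T/m_4$ and $T/m_2$, respectively.

\begin{theorem}[Validity and power]\label{thm:upper}
Suppose that Assumptions~\ref{ass:x} and~\ref{ass:e} hold.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For every $N$, $T$ and coefficient path, $\P\bigl(\Kl\le K_q(\theta)\bigr)\ge1-\alpha$.
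\item Suppose also that Assumption~\ref{ass:n} holds, that the coefficient drifts with smoothness $s$, and that $H^*,h^*\in\mathcal H$. Then the law of $\Kl$ does not depend on $\varpi$, and
\[
K^*/\Kl=O_p\bigl(|\mathcal H|^4\bigr).
\]
\end{enumerate}
\end{theorem}

The choice $\mathcal H=\{H^*,h^*\}$ attains the order $K^*$. Taking all block lengths requires no knowledge of $s$ or $\tau$, and loses at most a factor $(\log T)^4$. The next theorem shows that the three sums in \eqref{eq:Kl} exhaust, up to constants, what the panel can say.

\begin{theorem}[Imitation of drift by few changes]\label{thm:lower}
Suppose that Assumptions~\ref{ass:x} and~\ref{ass:n} hold, that the errors are Gaussian, and that $K/K^*\to\infty$. There exist a distribution for $\varpi$ and a random path $\theta^\dagger$, with $K_q(\theta^\dagger)\le K$ surely, such that the total variation distance between the laws of $(y_{i,t})$ under drift of smoothness $s$ and under $\theta=\theta^\dagger$ tends to zero. When $s=q$, any fixed $\varpi$ may be used.
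\end{theorem}

For $s<q$ the distribution of $\varpi$ is Gaussian with a large variance, the usual diffuse initial condition. For $s=q$ the theorem applies even to a researcher who knows the alternative path exactly. In both cases the Bayes factor between the drift model and the law of $\theta^\dagger$ tends to one in probability.

A test of level $\alpha$ rejects with probability at most $\alpha$ under $\theta^\dagger$. Together with Theorem~\ref{thm:upper}, this gives our main conclusion.

\begin{corollary}[Threshold for separating changes from drift]\label{cor:main}
Suppose that Assumptions~\ref{ass:x}--\ref{ass:n} hold, and consider drift of smoothness $s\in(0,q]$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $K/K^*\to0$, there is a test of $\mathrm H_0(K)$ of level $\alpha$ whose power tends to one, uniformly in $\varpi$.
\item If $K/K^*\to\infty$ and the errors are Gaussian, then for every test of $\mathrm H_0(K)$ of level $\alpha$, the infimum of the power over $\varpi$ is at most $\alpha+o(1)$.
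\end{enumerate}
\end{corollary}

For kinks, when the caps in \eqref{eq:m} do not bind, $K^*=n^{a(s)}$ with
\[
a(s)=\frac4{8s+3}\quad\Bigl(0<s\le\frac32\Bigr),\qquad
a(s)=\frac{4(4-2s)}{8s+3}+\frac{2(2s-3)}{4s+1}\quad\Bigl(\frac32\le s\le2\Bigr).
\]
The two branches meet at integrated Brownian motion. Up to that point, few kinks can reproduce the covariance of the drift at all frequencies, and it is their fourth moments that give them away. A smoother drift has a spectrum that decays faster than that of a kink. The imitating kinks must then be small enough for their excess high-frequency energy to go unnoticed, and more of them are needed.

\subsection{Counting without dating}

Call a random collection $\mathcal I$ of disjoint intervals of dates \emph{valid} if, for every path, with probability at least $1-\alpha$ each interval in $\mathcal I$ contains a change. Containing a change means that $\theta$ is not a polynomial of degree less than $q$ on that interval. This is the form of guarantee given by \citet{Fryzlewicz} and \citet{Gavioli}.

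\begin{proposition}[Limit on locating changes]\label{prop:locate}
Suppose that Assumptions~\ref{ass:x} and~\ref{ass:n} hold, that the errors are Gaussian, and that $\mathcal I$ is valid. If the coefficient drifts with smoothness $s$ and $M/n^{1/(2s+1)}\to\infty$, then $\P(|\mathcal I|\ge M)\le\alpha+o(1)$.
\end{proposition}

Since $4/(8s+3)>1/(2s+1)$, the exponent of $K^*$ is strictly larger for every $s$. Table~\ref{tab:rates} lists the leading cases.

\begin{table}[ht]
\centering\small
\caption{Orders of the limits on locating and on ruling out changes.}\label{tab:rates}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Breaks}&\multicolumn{2}{c}{Kinks}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
Drift&Located, at most&Ruled out&Located, at most&Ruled out\\
\midrule
Random walk&$n^{1/2}$&$n^{4/7}$&$n^{1/2}$&$n^{4/7}$\\
Integrated Brownian&$n^{1/3}$&$n^{2/5}$&$n^{1/4}$&$n^{4/15}$\\
Nonlinear $C^2$ path&$n^{1/3}$&$n^{2/5}$&$n^{1/5}$&$n^{2/9}$\\
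\bottomrule
\end{tabular}
\par\smallskip
\begin{minipage}{0.92\textwidth}\footnotesize
\emph{Notes}: Every entry is capped at $T$. For breaks, the last two rows use the case $s=q=1$, path by path.
\end{minipage}
\end{table}

\begin{remark}[Checking a fitted kink model]
Let $\widehat K$ be any estimate of the number of changes, let $\mathcal H$ contain all block lengths, and reject the fitted model if $\Kl>\widehat K$. By Theorem~\ref{thm:upper}(a), the rejection probability is at most $\alpha+o(1)$ whenever $\P(\widehat K\ge K_q(\theta))\to1$. This is the case under the exact-recovery conditions of \citet{Kaddoura}, and no sample splitting between $\widehat K$ and $\Kl$ is needed. Under drift, the rejection probability tends to one whenever $\widehat K=o_p(K^*/(\log T)^4)$.
\end{remark}

\begin{remark}[The size of the cross-section]
For fixed $\tau$, every kink model with $K=o(T)$ can be rejected exactly when $K^*\asymp T$. This requires $N$ to be at least of order $T^{3/4}$ under a random walk, $T^{11/4}$ under integrated Brownian motion, and $T^{7/2}$ under a smooth path. The condition $N/T^{5/2}\to\infty$, under which \citet{Kaddoura} dates kinks of fixed size, implies the first requirement but not the other two.
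\end{remark}

\section{Conclusion}\label{sec:conclusion}

Whether a coefficient changes at $K$ dates or drifts can be decided from a panel when $K$ is of smaller order than $K^*$, and cannot when it is of larger order. The threshold lies beyond the number of changes that can be located, so an account in terms of a few dated kinks can be checked against drift. We have determined the order of the threshold and not its constant. We also leave open how much of the logarithmic cost of not knowing the smoothness is necessary.

\begin{thebibliography}{99}\small
\bibitem[A\"it-Sahalia and Jacod(2009)]{AitSahaliaJacod} A\"it-Sahalia, Y. and J. Jacod (2009). Testing for jumps in a discretely observed process. \emph{Annals of Statistics} 37, 184--222.
\bibitem[Alpert(1993)]{Alpert} Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM Journal on Mathematical Analysis} 24, 246--262.
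\bibitem[Bai and Perron(1998)]{BaiPerron} Bai, J. and P. Perron (1998). Estimating and testing linear models with multiple structural changes. \emph{Econometrica} 66, 47--78.
\bibitem[Cai and Low(2011)]{CaiLow} Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.
\bibitem[Canonne et al.(2022)]{Canonne} Canonne, C. L., I. Diakonikolas, D. M. Kane and S. Liu (2022). Near-optimal bounds for testing histogram distributions. arXiv:2207.06596.
\bibitem[Carpentier and Verzelen(2019)]{CarpentierVerzelen} Carpentier, A. and N. Verzelen (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \emph{Annals of Statistics} 47, 93--126.
\bibitem[Chen and Hong(2012)]{ChenHong} Chen, B. and Y. Hong (2012). Testing for smooth structural changes in time series models via nonparametric regression. \emph{Econometrica} 80, 1157--1183.
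\bibitem[Cogley and Sargent(2005)]{CogleySargent} Cogley, T. and T. J. Sargent (2005). Drifts and volatilities: monetary policies and outcomes in the post WWII US. \emph{Review of Economic Dynamics} 8, 262--302.
\bibitem[Cooley and Prescott(1976)]{CooleyPrescott} Cooley, T. F. and E. C. Prescott (1976). Estimation in the presence of stochastic parameter variation. \emph{Econometrica} 44, 167--184.
\bibitem[Donoho(1988)]{Donoho} Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Annals of Statistics} 16, 1390--1420.
\bibitem[Elliott and M\"uller(2006)]{ElliottMuller} Elliott, G. and U. K. M\"uller (2006). Efficient tests for general persistent time variation in regression coefficients. \emph{Review of Economic Studies} 73, 907--940.
\bibitem[Frick et al.(2014)]{Frick} Frick, K., A. Munk and H. Sieling (2014). Multiscale change point inference. \emph{Journal of the Royal Statistical Society B} 76, 495--580.
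\bibitem[Fryzlewicz(2024)]{Fryzlewicz} Fryzlewicz, P. (2024). Narrowest significance pursuit: inference for multiple change-points in linear models. \emph{Journal of the American Statistical Association} 119, 1633--1646.
\bibitem[Gavioli-Akilagun and Fryzlewicz(2023)]{Gavioli} Gavioli-Akilagun, S. and P. Fryzlewicz (2023). Fast and optimal inference for change points in piecewise polynomials via differencing. arXiv:2307.03639.
\bibitem[Hodrick and Prescott(1997)]{HodrickPrescott} Hodrick, R. J. and E. C. Prescott (1997). Postwar U.S. business cycles: an empirical investigation. \emph{Journal of Money, Credit and Banking} 29, 1--16.
\bibitem[Ingster and Suslina(2003)]{IngsterSuslina} Ingster, Y. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem[Kaddoura(2026)]{Kaddoura} Kaddoura, Y. (2026). Estimating and testing kinks in panel data models. arXiv:2608.07162.
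\bibitem[Lepski et al.(1999)]{Lepski} Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.
\bibitem[Li et al.(2011)]{LiChenGao} Li, D., J. Chen and J. Gao (2011). Non-parametric time-varying coefficient panel data models with fixed effects. \emph{Econometrics Journal} 14, 387--408.
\bibitem[Lopes(2013)]{Lopes} Lopes, M. E. (2013). Estimating unknown sparsity in compressed sensing. \emph{Proceedings of the 30th International Conference on Machine Learning}.
\bibitem[Nunes et al.(1995)]{Nunes} Nunes, L. C., C.-M. Kuan and P. Newbold (1995). Spurious break. \emph{Econometric Theory} 11, 736--749.
\bibitem[Qian and Su(2016)]{QianSu} Qian, J. and L. Su (2016). Shrinkage estimation of common breaks in panel data models via adaptive group fused Lasso. \emph{Journal of Econometrics} 191, 86--109.
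\bibitem[Sims and Zha(2006)]{SimsZha} Sims, C. A. and T. Zha (2006). Were there regime switches in U.S. monetary policy? \emph{American Economic Review} 96, 54--81.
\bibitem[Tchakaloff(1957)]{Tchakaloff} Tchakaloff, V. (1957). Formules de cubatures m\'ecaniques \`a coefficients non n\'egatifs. \emph{Bulletin des Sciences Math\'ematiques} 81, 123--134.
\bibitem[Yu et al.(2022)]{YuChatterjeeXu} Yu, Y., S. Chatterjee and H. Xu (2022). Localising change points in piecewise polynomials of general degrees. \emph{Electronic Journal of Statistics} 16, 1855--1890.
\end{thebibliography}

\appendix
\section{Proofs of the main results}

\subsection*{Proof of Theorem~\ref{thm:upper}}

\noindent\emph{Part (a).}
The error of $\widehat\theta^{(a)}$ is a linear map of the errors of group $a$. The map is block diagonal over pairs of dates, and its squared operator norm is at most $2/(\underline cN)$ by Assumption~\ref{ass:x}. Taking block means has squared norm $1/h$, and $\nabla^q$ has squared norm at most $4^q$. The vectors $\+\xi^{(a)}:=(\widehat g_k^{(a)}(h)-g_k(h))_k$ are therefore independent and centred, with covariance at most $v_h\*I$.

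Suppress $h$ and expand
\[
\widehat S_r-S_r=\sum_{\varnothing\ne A\subseteq\{1,\ldots,r\}}\ \sum_kg_k^{r-|A|}\prod_{a\in A}\xi_k^{(a)} .
\]
Terms with different $A$ are uncorrelated. The covariance matrix of $(\prod_{a\in A}\xi_k^{(a)})_k$ is a Hadamard product, hence a principal submatrix of a Kronecker product, so its norm is at most $v^{|A|}$. Thus
\[
\Var\widehat S_2\le2vS_2+Mv^2,\qquad\Var\widehat S_4\le4vS_6+6v^2S_4+4v^3S_2+Mv^4 .
\]
Using $S_6\le S_4^{3/2}$, $S_2\le(MS_4)^{1/2}$ and $M\ge1$, we get for both values of $r$
\begin{align}
\Var\widehat S_r\le\bigl(S_r^{1/2}+\nu_r^{1/2}\bigr)^4-S_r^2\le16\bigl(S_r^{3/2}\nu_r^{1/2}+\nu_r^2\bigr).\label{eq:var}
\end{align}
By Chebyshev's inequality, with probability at least $1-1/\varkappa$,
\[
|\widehat S_r-S_r|\le4\varkappa^{1/2}\bigl(S_r^{3/4}\nu_r^{1/4}+\nu_r\bigr)\le S_r/2+220\varkappa^2\nu_r .
\]
The last step uses $x^{3/4}y^{1/4}\le3x/4+y/4$ with $x=2S_r/3$ and $y=864\varkappa^2\nu_r$. On this event $\underline S_r\le S_r\le\overline S_r$. A union bound over the $2|\mathcal H|$ statistics and Proposition~\ref{prop:count} give (a).

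\medskip\noindent\emph{Part (b).}
The $\widehat g_k^{(a)}(h)$ do not depend on $\varpi$. Let $h\in\{H^*,h^*\}$ and $G_h:=\tau^2h^{2-2q}(h/T)^{2s}$. We claim that
\begin{align}
S_2(h)=O_p(M_hG_h),\qquad S_4(h)=O_p(M_hG_h^2),\qquad M_hG_h/S_2(h)=O_p(1).\label{eq:orders}
\end{align}
If $s<q$, each $g_k(h)$ is centred Gaussian, and by \eqref{eq:spectral} its variance is
\[
\frac{c_f\tau^2h^{2-2q}}{2\pi}\int\Bigl|2\sin\frac{\omega h}{2T}\Bigr|^{2q}\,\Bigl|\frac1h\sum_{l=0}^{h-1}e^{\mathrm i\omega l/T}\Bigr|^2|\omega|^{-2s-1}d\omega\asymp G_h .
\]
Here we used that the middle factor is at most one, and at least $c$ when $|\omega|\le T/h$. Markov's inequality gives the first two claims. Diagonalising the Gaussian quadratic form gives $\E e^{-xS_2}\le(1+2x\E S_2)^{-1/2}$ for $x>0$. With $x=1/(2\epsilon\E S_2)$, this yields $\P(S_2\le\epsilon\E S_2)\le(e\epsilon)^{1/2}$, and the third claim follows.

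If $s=q$, the weights in \eqref{eq:gspline} are nonnegative and sum to $h$. Since $h/T\to0$, we have $g_k(h)=\tau hT^{-q}\{f^{(q)}(kh/T)+o(1)\}$ uniformly in $k$. Then \eqref{eq:orders} follows by Riemann approximation.

Now $G_h/v_h\asymp nM_h^{-2s-1}$, $M_{H^*}\asymp m_4$ and $M_{h^*}\asymp m_2$. By \eqref{eq:m}, $n\ge m_4^{2s+3/4}$ and $n\ge m_2^{2s+1/2}$. Hence
\[
\frac{\nu_2(H^*)}{M_{H^*}G_{H^*}}\le Cm_4^{-1/4},\qquad\frac{\nu_4(H^*)}{M_{H^*}G_{H^*}^2}\le C,\qquad\frac{\nu_2(h^*)}{M_{h^*}G_{h^*}}\le C .
\]
Also $\varkappa^2m_4^{-1/4}\to0$, because $\varkappa=O(\log T)$ and $m_4\ge T^c$. Applying \eqref{eq:var} conditionally on $f$, we obtain $\underline S_2(H^*)/S_2(H^*)\to_p2/3$, as well as
\[
\overline S_4(H^*)=O_p(\varkappa^2M_{H^*}G_{H^*}^2),\qquad\overline S_2(h)=O_p(\varkappa^2M_hG_h)\quad(h\in\{H^*,h^*\}).
\]
Therefore $1/\Kl$ is $O_p(\varkappa^4)$ times the reciprocal of
\[
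\frac{M_{H^*}^2G_{H^*}}{M_hG_h}\asymp M_{H^*}^{1-\lambda}M_h^{\lambda}.
\]
Take $h=H^*$ if $\lambda\le0$ and $h=h^*$ if $\lambda>0$. \qed

\subsection*{Three lemmas for Theorem~\ref{thm:lower}}

From now on the errors are Gaussian, and paths are measured in units of $\tau$. For $U\in\R^T$, let
\begin{align}
\|U\|^2:=\frac{\tau^2}{\sigma^2}\sum_{t}\sum_ix_{i,t,1}^2U_t^2\le\frac{Cn}T\sum_tU_t^2 .\label{eq:norm}
\end{align}
With the other parameters held fixed, observing the panel under $\theta=\tau U$ is equivalent to observing $U$ plus noise that is standard Gaussian for this norm. For random paths $U$ and $U'$, let $d(U,U')$ be the total variation distance between the resulting laws of the data. Adding a common independent path to both does not increase $d$.

Say that a random path has \emph{size} $\ee$ if it is centred and $\E\exp(\|U\|^2/\ee)\le2$. A centred Gaussian path has size $C\E\|U\|^2$. A sum of independent centred paths with norms bounded by constants $c_j$ has size $C\sum_jc_j^2$. Indeed, its expected norm is at most $(\sum_jc_j^2)^{1/2}$, and the bounded differences inequality applies.

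The first lemma is a vector form of the standard moment-matching bound \citep[compare][]{CaiLow}.

\begin{lemma}[Replacing local pieces]\label{lem:replace}
Let $r\ge2$, and let $\mathcal D_1,\ldots,\mathcal D_m$ be sets of dates with $\mathcal D_k\cap\mathcal D_l=\varnothing$ for $|k-l|\ge2$. Suppose that the following holds conditionally on some $\sigma$-field. The path $U_0$ is fixed. Each of $(U_k)_{k=1}^m$ and $(U_k')_{k=1}^m$ is a family of independent paths of size $\ee$. The paths $U_k$ and $U_k'$ vanish outside $\mathcal D_k$ and have the same moment tensors of every order less than $r$. Then
\[
d\Bigl(U_0+\sum_kU_k,\ U_0+\sum_kU_k'\Bigr)^2\le Cm\,\ee^r .
\]
\end{lemma}

\begin{proof}
We may condition on the $\sigma$-field, take the two families independent, and assume $\ee\le1/2$. Fix $k$. Let $L$ and $L'$ be the densities of $U_k$ plus noise and of $U_k'$ plus noise, with respect to the law $\Gamma$ of the noise. Since $U'_k$ is centred, Jensen's inequality gives $L'\ge\exp(-\E\|U_k'\|^2/2)\ge c$. Also $\int LL'\,d\Gamma=\E\exp\langle U_k,U_k'\rangle$, and similarly for $L^2$ and $L'^2$ with independent copies. Expanding the exponentials, the squared Hellinger distance is at most
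\[
C\int(L-L')^2d\Gamma=C\sum_{j\ge r}\frac{\|\E U_k^{\otimes j}-\E(U_k')^{\otimes j}\|^2}{j!}\le C\sum_{j\ge r}\ee^j\le C\ee^r,
\]
because $\|\E U_k^{\otimes j}\|^2\le\E\|U_k\|^{2j}\le2\,j!\,\ee^j$, and likewise for $U_k'$.

Now replace the pieces with odd $k$, conditionally on all the others. They act on disjoint dates, so the data have a product law, for which squared Hellinger distance is subadditive. Total variation is at most the Hellinger distance. Repeat for even $k$ and use the triangle inequality.
\end{proof}

The second lemma is the core of the construction. It imitates a standard Gaussian vector, conditioned on a few linear functionals, by a vector whose number of nonzero entries does not depend on the dimension.

\begin{lemma}[Sparse conditional surrogate]\label{lem:sparse}
Let $\*X=(X_{lj})$ be a matrix with $k\le4$ orthonormal columns, whose first column has positive entries. Put $|\*V|_*:=\sum_lX_{l1}|V_l|$. For every $\*z\in\R^k$ there is a random vector $\*V$ such that:
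\begin{enumerate}[label=\textnormal{(\roman*)}]
\item surely, $\*X'\*V=\*z$ and $\*V$ has at most $C(1+|\*z|^2)$ nonzero entries;
\item $\E\*V=\*X\*z$, $\Cov\*V=\*I-\*X\*X'$, and all third central moments of $\*V$ vanish;
\item $\*V-\*X\*z$ is a sum of independent centred vectors $\*V_j$ with $\*X'\*V_j=\*0$ and $|\*V_j|_*\le c_j$, for constants with $\sum_jc_j^2\le26$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the nonnegative diagonal matrices $\+\Lambda$ with $\*X'\+\Lambda\*X=\*I$. They form a polytope, which is bounded because $\sum_l\Lambda_{ll}X_{l1}^2=1$. There are at most ten equality constraints, so each vertex has at most ten nonzero entries. This is the classical argument for sparse quadrature rules \citep{Tchakaloff}. The polytope contains $\*I$, so there is a random vertex $\+\Lambda$ with $\E\+\Lambda=\*I$.

For a real number $z$, put $m:=1+\lfloor z^2\rfloor$. Take $8m$ copies of $z/(6m)$, $m$ copies of $-z/(3m)$, and the two numbers $\pm\{(1-z^2/(3m))/2\}^{1/2}$. Their sum is $z$, their squares sum to one, and their cubes sum to zero. Doing this along each coordinate axis produces at most $C(1+|\*z|^2)$ vectors $\+\gamma_j\in\R^k$ with
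\begin{align}
\sum_j\+\gamma_j=\*z,\qquad\sum_j\+\gamma_j\+\gamma_j'=\*I,\qquad\sum_j\+\gamma_j^{\otimes3}=\*0 .\label{eq:gammas}
\end{align}
Let $\+\Lambda_0,\+\Lambda_1,\ldots$ be independent copies of $\+\Lambda$. Let $\+\xi$ have independent random signs on the support of $\+\Lambda_0$ and zeros elsewhere. Define
\[
\*V:=\*V_0+\sum_{j\ge1}\+\Lambda_j\*X\+\gamma_j,\qquad\*V_0:=(\*I-\+\Lambda_0\*X\*X')\+\Lambda_0^{1/2}\+\xi,\qquad\*V_j:=(\+\Lambda_j-\*I)\*X\+\gamma_j .
\]
Each summand of $\*V$ has at most ten nonzero entries. Moreover $\*V-\*X\*z=\sum_{j\ge0}\*V_j$, where each $\*V_j$ is centred and orthogonal to $\*X$. This proves (i) and identifies the mean.

By \eqref{eq:gammas} and $\*X'\+\Lambda\*X=\*I$,
\[
\sum_{j\ge1}\Cov\*V_j=\E(\+\Lambda\*X\*X'\+\Lambda)-\*X\*X',\qquad\Cov\*V_0=\*I-\E(\+\Lambda\*X\*X'\+\Lambda).
\]
These add to $\*I-\*X\*X'$. Third central moments add over independent summands. Those of $\*V_0$ vanish by symmetry, and the rest sum to a linear image of $\sum_j\+\gamma_j^{\otimes3}=\*0$. This proves (ii).

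By the Cauchy--Schwarz inequality, $|\+\Lambda^{1/2}\*u|_*\le|\*u|$ for every vector $\*u$ and every $\+\Lambda$ in the polytope. Since $\+\Lambda^{1/2}\*X$ has orthonormal columns, $|\*V_j|_*\le2|\+\gamma_j|$ for $j\ge1$. For the same reason, $\*V_0$ is $\+\Lambda_0^{1/2}$ times an orthogonal projection of $\+\xi$, so $|\*V_0|_*^2\le10$. As $\sum_j|\+\gamma_j|^2=k\le4$, part (iii) follows.
\end{proof}

The law of $\*V$ can be chosen measurably in $(\*X,\*z)$, for instance by giving the vertices the mixing weights of least Euclidean norm.

We next translate vectors into paths. Let $k_t(u):=(t/T-u)^{q-1}\*1\{u<t/T\}$. The \emph{path of} a function or noise $\zeta$ is $(\langle k_t,\zeta\rangle)_{t\le T}$, where $\langle\cdot,\cdot\rangle$ now denotes the $L^2$ pairing and $\|\cdot\|_2$ the $L^2$ norm. It is the $q$-fold integral of $\zeta$, sampled at the dates.

For a bounded interval $I$ with halves $I^-$ and $I^+$, let $P_I$ be the orthogonal projection of $L^2(\R)$ onto the functions that are affine on $I$ and zero elsewhere. Put
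\[
B_I:=\*1_I-P_I,\qquad W_I:=P_{I^-}+P_{I^+}-P_I .
\]
Both are orthogonal projections, and $B_I=W_I+B_{I^-}+B_{I^+}$. The range of $W_I$ is spanned by two multiwavelets of \citet{Alpert}. If $t/T$ is not interior to $I$, then $k_t$ is affine on $I$. The path of anything in the range of $B_I$ therefore vanishes outside the interior of $I$.

Cut $I$ at its midpoint and at the points $t/T$, and let $\mathcal V_I$ be the space of functions on $I$ that are affine on each piece. It contains the restriction of each $k_t$, and the ranges of $P_I$ and $W_I$. Let $(u_l,w_l)$ list the nodes and weights of the two-point Gauss rule on every piece. This rule is exact for quadratics, so $g\mapsto(w_l^{1/2}g(u_l))_l$ is an isometry of $\mathcal V_I$ onto a Euclidean space. In these coordinates the normalised constant function has positive entries $(w_l/|I|)^{1/2}$, and we always take it as the first column of $\*X$. The path of a vector $\*V$ is
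\begin{align}
t\mapsto\sum_lV_l\,w_l^{1/2}\,(t/T-u_l)^{q-1}\*1\{u_l<t/T\}.\label{eq:atoms}
\end{align}
Each nonzero entry of $\*V$ contributes at most $q$ changes. For $t/T\in I$, the absolute value of \eqref{eq:atoms} is at most $|I|^{q-1/2}|\*V|_*$.

\begin{lemma}[Absorbing a smooth component]\label{lem:absorb}
Divide $[0,1]$ into cells $I$ of equal length $\ell\ge c/T$, and put $B:=\sum_IB_I$. Let $\xi$ be Gaussian white noise, let $\zeta$ be an independent random element of $L^2[0,1]$, and let $\rho>0$. If $U$ is the path of $\zeta+\rho^{1/2}B\xi$, there is a random path $U^\dagger$ with
\[
\E K_q(U^\dagger)\le C\Bigl(\frac1\ell+\frac{\E\|\zeta\|_2^2}\rho\Bigr),\qquad d(U,U^\dagger)^2\le\frac C\ell\,(n\rho\ell^{2q})^4 .
\]
\end{lemma}

\begin{proof}
The path depends on $\zeta$ and $\xi$ only through their projections $\+\zeta_I$ and $\+\xi_I$ on the spaces $\mathcal V_I$. Let the columns of $\*X_I$ be an orthonormal basis of the span of the affine functions on $I$ and $\+\zeta_I$. Put $\*z_I:=\*X_I'(\rho^{-1/2}\+\zeta_I+B_I\+\xi_I)$. Then
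\[
\rho^{-1/2}\+\zeta_I+B_I\+\xi_I=\*X_I\*z_I+(\*I-\*X_I\*X_I')\+\xi_I .
\]
Given $\zeta$ and all the $\*z_I$, the last terms are independent centred Gaussian vectors with covariances $\*I-\*X_I\*X_I'$. Under the same conditioning, draw independent vectors $\*V_I$ from Lemma~\ref{lem:sparse} applied to $(\*X_I,\*z_I)$. Let $U^\dagger$ be the path of $\rho^{1/2}\sum_I\*V_I$. Since $\sum_I\E|\*z_I|^2\le2\E\|\zeta\|_2^2/\rho+6/\ell$, the bound on the number of changes follows from \eqref{eq:atoms}.

The paths of $\rho^{1/2}(\*I-\*X_I\*X_I')\+\xi_I$ and $\rho^{1/2}(\*V_I-\*X_I\*z_I)$ vanish outside the interior of $I$, and their first three conditional moments agree. The first is Gaussian with variance at most $\rho\ell^{2q-1}$ at each date. The second is a sum of independent centred paths bounded by $\rho^{1/2}\ell^{q-1/2}c_j$. A cell contains at most $CT\ell$ dates, so by \eqref{eq:norm} both have conditional size $Cn\rho\ell^{2q}$, whatever the value of $\*z_I$. Apply Lemma~\ref{lem:replace} with $r=4$.
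\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

If $K\ge T$, the drift path itself satisfies $\mathrm H_0(K)$. Assume then that $K<T$, and put $R:=(K/K^*)^{1/2}\to\infty$, so that eventually $R>1$ and $RK^*<T$. It suffices to find random paths $U$ and $U^\dagger$ such that the contrasts of $U$ have the same joint law as those of $(f(t/T))_t$, and
\begin{align}
d(U,U^\dagger)\to0,\qquad\E K_q(U^\dagger)\le CRK^* .\label{eq:goal}
\end{align}
Indeed, $U$ and $(f(t/T))_t$ can then be coupled so that they differ by a polynomial of degree less than $q$. For given $N$ and $T$, adding an independent Gaussian polynomial $\varpi$ of large enough variance makes the effect of this difference on total variation as small as we wish. Adding a polynomial does not alter $K_q$. By Markov's inequality, $K_q(U^\dagger)>K$ has probability at most $C/R$, and on that event we replace $U^\dagger$ by zero.

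\medskip\noindent\emph{The case $s=q$.}
Here $K^*=m_2<T$, so $m_2=n^{2/(4q+1)}$. Let $U$ be the path of $\zeta:=f^{(q)}$ on $[0,1]$, and take $\rho=\ell=1/\lceil Rm_2\rceil$. The path of $\rho^{1/2}B\xi$ is a sum of $1/\ell$ independent local pieces of size $Cn\ell^{2q+1}$. By Lemma~\ref{lem:replace} with $r=2$, adding it to $U$ has a cost in $d^2$ of at most $Cn^2\ell^{4q+1}\to0$. Lemma~\ref{lem:absorb} then gives \eqref{eq:goal}. By Taylor's formula, $U$ and $(f(t/T))_t$ differ by a nonrandom polynomial, which we add to $U^\dagger$. No distribution for $\varpi$ is needed.

\medskip\noindent\emph{The case $s<q$.}
Now $-3<\lambda<1$. Put $\Delta:=1/(Rm_4)$. Since $m_4\le K^*$, we have $\Delta>1/T$ and $m_4=n^{4/(8s+3)}$. Hence
\begin{align}
\Delta^{-1}\bigl(n\Delta^{2s+1}\bigr)^4=R^{-(8s+3)}\to0 .\label{eq:cost}
\end{align}
Step 1 decomposes the drift by scale. Step 2 alters the finest scales and regroups the result into a fine and a coarse part. Steps 3 and 4 imitate these two parts.

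\medskip\noindent\emph{Step 1: decomposition by scale.}
For a contrast $(c_t)$, the function $g:=\sum_tc_tk_t$ is supported in $[0,1]$, and its Fourier transform satisfies $|\widehat g(\omega)|=|\omega|^{-q}|\sum_tc_te^{\mathrm i\omega t/T}|$. Say that a centred Gaussian path has \emph{spectrum} $F$ if each contrast has variance
\[
\langle g,Fg\rangle:=\frac1{2\pi}\int|\widehat g(\omega)|^2F(\omega)\,d\omega .
\]
Spectra add over independent paths. By \eqref{eq:spectral}, the drift has spectrum $c_f|\omega|^{-\lambda}$.

By Plancherel's theorem, the average $a^{-1}\int_\R P_{[u,u+a]}\,du$ is the Fourier multiplier $\psi(a\omega)$, where
\[
\psi(x):=\|P_{[0,1]}e^{\mathrm ix\cdot}\|_2^2=\frac1{x^2}\Bigl\{4\sin^2\frac x2+12\Bigl(\cos\frac x2-\frac2x\sin\frac x2\Bigr)^2\Bigr\}.
\]
The same averages of $B_I$ and $W_I$ are therefore the multipliers $1-\psi(a\omega)$ and $\varphi(a\omega)$, where $\varphi(x):=\psi(x/2)-\psi(x)\ge0$. Note that $1-\psi(x)$ is the squared distance of $e^{\mathrm ix\cdot}$ from the affine functions on $[0,1]$. From this and the displayed formula,
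\begin{align}
\psi(x)\asymp x^{-2}\ \ (|x|\ge\tfrac12),\qquad1-\psi(x)\asymp x^4\wedge1,\qquad\varphi(x)\le C(x^4\wedge x^{-2}).\label{eq:psi}
\end{align}
Thus $\int_0^\infty\varphi(a\omega)a^{\lambda-1}da$ is a finite positive multiple of $|\omega|^{-\lambda}$. After multiplying $f$ by a constant, which changes only constants below, the spectrum of the drift equals this integral. Split it as $F_0+\sum_{j\ge0}2^{-j\lambda}\Phi_j$, where
\[
F_0(\omega):=\int_\Delta^\infty\varphi(a\omega)a^{\lambda-1}da,\qquad\Phi_j(\omega):=\int_{\Delta/2}^\Delta\varphi(2^{-j}a\omega)a^{\lambda-1}da .
\]
We also need the tail sums
\[
\Psi_j(\omega):=\sum_{i\ge j}\Phi_i(\omega)=\int_{\Delta/2}^\Delta\{1-\psi(2^{-j}a\omega)\}a^{\lambda-1}da .
\]

We realise $\Phi_j$ by the Gaussian path with covariance
\begin{align}
(t,t')\mapsto\int_{\Delta/2}^\Delta\frac{2^j}a\int_\R\langle k_t,W_{[u,u+2^{-j}a]}k_{t'}\rangle\,du\;a^{\lambda-1}da ,\label{eq:localcov}
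\end{align}
and $\Psi_j$ in the same way with $B$ in place of $W$. By scaling, each of these paths has variance a constant times $2^{-j(2q-1)}\Delta^{2s}$ at every date. Their covariances vanish when $|t-t'|/T\ge2^{-j}\Delta$. Iterating $B_I=W_I+B_{I^-}+B_{I^+}$ shows that $\Psi_j=\sum_{i\ge j}\Phi_i$ holds for these covariances too.

Finally, we record two bounds for $F_0$:
\begin{align}
\int F_0\le C\Delta^{\lambda-1},\qquad F_0(\omega)\ge c\Delta^\lambda(\Delta\omega)^{-2}\quad\text{for }\Delta|\omega|\ge1 .\label{eq:F0}
\end{align}
The first holds because $\varphi$ is integrable and $\lambda<1$. For the second, let $y\ge1$ and let $C_0$ be a large constant. By \eqref{eq:psi},
\[
\int_y^{C_0y}\varphi(x)\frac{dx}x=\int_{y/2}^y\psi(x)\frac{dx}x-\int_{C_0y/2}^{C_0y}\psi(x)\frac{dx}x\ge cy^{-2}.
\]
Insert this, with $y=\Delta|\omega|$, in $F_0(\omega)=|\omega|^{-\lambda}\int_y^\infty\varphi(x)x^{\lambda-1}dx$.

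\medskip\noindent\emph{Step 2: flattening and regrouping.}
If $\lambda\le0$, put $\varsigma:=1$ and $\varsigma_j:=2^{-j\lambda}$ for all $j$, and alter nothing.

If $\lambda>0$, let $J\ge0$ be the least integer with $2^J\ge m_2/m_4$, and put
\[
\delta:=2^{-J}\Delta,\qquad\varsigma:=\frac{1-2^{-(2q-1)}}{1-2^{-2s}}\,2^{-J\lambda}\le2^{-J\lambda}.
\]
Set $\varsigma_j:=2^{-j\lambda}$ for $j<J$ and $\varsigma_j:=\varsigma$ for $j\ge J$. Thus we replace the component $\sum_{j\ge J}2^{-j\lambda}\Phi_j$ by $\varsigma\Psi_J$. The choice of $\varsigma$ gives these two components the same variance, of order $\delta^{2s}$, at every date. There are two cases.
\begin{itemize}
\item If $\delta<1/T$, both components are independent across dates, so they have the same law.
\item If $\delta\ge1/T$, then $m_2<T$ and so $m_2=n^{2/(4s+1)}$. Sort the intervals in \eqref{eq:localcov} by the cell $[k\delta,(k+1)\delta)$ that contains their left endpoint. Each component becomes a sum of $O(1/\delta)$ independent Gaussian pieces, supported in $(k\delta,(k+2)\delta)$ and of size $Cn\delta^{2s+1}$. By Lemma~\ref{lem:replace} with $r=2$, its squared distance from the zero path is at most $Cn^2\delta^{4s+1}\le CR^{-(4s+1)}$.
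\end{itemize}
In either case the cost of the replacement in $d$ tends to zero. For every $\lambda$, we have $\varsigma\le1$, and \eqref{eq:Kstar} gives
\begin{align}
1/(\Delta\varsigma)\asymp RK^* .\label{eq:budget}
\end{align}

Let $\eta\in(0,1/2]$ be a constant, to be fixed in Step 4. We claim that
\begin{align}
\sum_j\varsigma_j\Phi_j=\eta\varsigma\Psi_0+\sum_j(A_j\Psi_j+D_j\Phi_j),\qquad0\le D_j\le CA_j/\varsigma,\label{eq:regroup}
\end{align}
for suitable $A_j\ge0$. The identity amounts to $\varsigma_j=\eta\varsigma+\sum_{i\le j}A_i+D_j$ for each $j$. If $\lambda\le0$, take $A_0=1-\eta$, $A_j=\varsigma_j-\varsigma_{j-1}$ for $j\ge1$, and $D_j=0$. If $\lambda>0$, take
\[
A_j=\tfrac12\varsigma(1-2^{-\lambda})2^{-j\lambda}\ \ (j<J),\qquad A_J=(1-\eta)\varsigma-\sum_{j<J}A_j\ge0,\qquad A_j=0\ \ (j>J).
\]
Then $0\le D_j\le2^{-j\lambda}$ for $j<J$, and $D_j=0$ for $j\ge J$, which proves the claim.

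The altered path is now the sum of two independent Gaussian paths. The \emph{fine} part has spectrum $\sum_j(A_j\Psi_j+D_j\Phi_j)$. The \emph{coarse} part has spectrum $F_1:=F_0+\eta\varsigma\Psi_0$.

\medskip\noindent\emph{Step 3: the fine part.}
By \eqref{eq:localcov}, its covariance is a nonnegative mixture of the matrices
\begin{align}
\bigl(\langle k_t,(A_jB_I+D_jW_I)k_{t'}\rangle\bigr)_{t,t'},\qquad|I|\le\Delta,\quad A_j>0 .\label{eq:block}
\end{align}
Fix one of them. Let $\*X$ consist of an orthonormal basis of the affine functions on $I$, followed by one of the range of $W_I$. Apply Lemma~\ref{lem:sparse} in $\mathcal V_I$ with $\*z=(1+D_j/A_j)^{1/2}(0,0,\pm1,\pm1)'$, the two signs being independent and fair. Then $\*V$ is orthogonal to the affine functions, and on $\mathcal V_I$
\[
\E\*V\*V'=(1+D_j/A_j)W_I+(B_I-W_I)=B_I+(D_j/A_j)W_I .
\]
By \eqref{eq:regroup}, it follows that \eqref{eq:block} is the second moment matrix of a random path that is supported in the interior of $I$ and has at most $C/\varsigma$ changes.

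Sort the intervals $I$ by the cell $[k\Delta,(k+1)\Delta)$ that contains their left endpoint. This writes the fine part as a sum of $O(1/\Delta)$ independent Gaussian paths $U_k$, supported in $(k\Delta,(k+2)\Delta)$. Their variance at any date is at most $C\sum_j\varsigma_j2^{-j(2q-1)}\Delta^{2s}\le C\Delta^{2s}$. Hence $\ee_k:=\E\|U_k\|^2\le Cn\Delta^{2s+1}$. We discard any $k$ with $\ee_k=0$.

Let $\mathcal A_k$ be the set of paths of norm one that are supported in $(k\Delta,(k+2)\Delta)$ and have at most $C/\varsigma$ changes. It is a finite union of spheres, so the convex hull of $\{Y\otimes Y:Y\in\mathcal A_k\}$ is compact. By the above, $\Cov(U_k)/\ee_k$ lies in this hull. There is thus a random $Y_k\in\mathcal A_k$ with $\Cov U_k=\ee_k\E(Y_k\otimes Y_k)$.

Replace $U_k$ by $\pm\ee_k^{1/2}Y_k$, with a fair sign and independently over $k$. The first three moments agree, and both paths have size $Cn\Delta^{2s+1}$. By Lemma~\ref{lem:replace} with $r=4$ and \eqref{eq:cost}, the cost in $d$ tends to zero. The new fine part has at most $C/(\Delta\varsigma)$ changes.

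\medskip\noindent\emph{Step 4: the coarse part.}
We show that it has the form required by Lemma~\ref{lem:absorb}. Put $\rho:=\eta\varsigma\int_{\Delta/2}^\Delta a^{\lambda-1}da\asymp\eta\varsigma\Delta^\lambda$, and write $y:=\Delta|\omega|$. By \eqref{eq:psi},
\[
\rho\max\{1-Cy^{-2},\,c(y^4\wedge1)\}\le\eta\varsigma\Psi_0(\omega)\le\rho .
\]
By \eqref{eq:F0} and $\varsigma\le1$, we also have $F_0(\omega)\ge(c/\eta)\rho y^{-2}$ for $y\ge1$. The constants in these bounds do not depend on $\eta$. Fix $\eta$ so small that $F_1\ge\rho(1+y^{-2})$ for $y\ge1$. Since $F_1\ge c\rho y^4$ for $y\le1$, there is a constant $C_1$ such that
\begin{align}
\frac\rho{F_1(\omega)}\le1-\frac1{2y^2}+\frac{C_1}{y^4}\qquad\text{for all }\omega\ne0 .\label{eq:symbol}
\end{align}

Choose $\ell\asymp\Delta$ with $1/\ell$ an integer and $2C_1\ell^2\le\Delta^2$, and let $B$ be as in Lemma~\ref{lem:absorb}. For $g\in L^2[0,1]$, let $Q$ be the second integral of $Bg$, started at zero. Because $Bg$ is orthogonal to the affine functions on each cell, $Q$ and $Q'$ vanish at the cell boundaries and outside $[0,1]$. Hence $\|Q\|_2\le\ell\|Q'\|_2$, and \eqref{eq:symbol} gives
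\[
\rho\,\langle Bg,F_1^{-1}Bg\rangle\le\|Bg\|_2^2-\frac{\|Q'\|_2^2}{2\Delta^2}+\frac{C_1\|Q\|_2^2}{\Delta^4}\le\|Bg\|_2^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\|Bg\|_2^4=\langle g,Bg\rangle^2\le\langle g,F_1g\rangle\,\langle Bg,F_1^{-1}Bg\rangle\le\langle g,F_1g\rangle\,\|Bg\|_2^2/\rho .
\]
Together with $F_1\le F_0+\rho$, this shows that, as quadratic forms on $L^2[0,1]$,
\[
0\preceq F_1-\rho B\preceq F_0+\rho(\mathrm{Id}-B).
\]
The form $F_0$ has a continuous kernel and trace $(2\pi)^{-1}\int F_0$, and $\mathrm{Id}-B$ is a projection of rank $2/\ell$. By \eqref{eq:F0}, $F_1-\rho B$ is therefore the covariance operator of a Gaussian element $\zeta$ of $L^2[0,1]$ with $\E\|\zeta\|_2^2\le C\Delta^{\lambda-1}+2\rho/\ell$.

We may thus realise the coarse part as the path of $\zeta+\rho^{1/2}B\xi$. Since $n\rho\ell^{2q}\le Cn\Delta^{2s+1}$, Lemma~\ref{lem:absorb} and \eqref{eq:cost} replace it, at a vanishing cost in $d$, by a path whose expected number of changes is at most
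\[
C\bigl(1/\ell+\Delta^{\lambda-1}/\rho\bigr)\le C/(\Delta\varsigma).
\]
Let $U^\dagger$ be the sum of independent copies of the paths built in Steps 3 and 4. The triangle inequality, the subadditivity of $K_q$ and \eqref{eq:budget} give \eqref{eq:goal}. \qed

\subsection*{Proof of Proposition~\ref{prop:locate}}

We may assume $4\le M\le T$. By Assumption~\ref{ass:n} we can choose $L\to\infty$ such that $Ln/M^{2s+1}\to0$ and $L(\log T)/M\to0$. The idea is to make the path polynomial on a few random windows, in a way that the data cannot reveal.

For each power of two $h\le4T/M$, consider the windows of dates $(kh,(k+2)h]\cap[1,T]$, for $0\le k<T/h$. Mark each window with probability $L/M$, independently of the others and of $f$ and the errors. Keep a marked window if it meets no other marked window whose $h$ is at least as large. The kept windows are disjoint. Define $\widetilde\theta$ by replacing $\theta$, on each kept window, by its first value there if $q=1$, and by its chord if $q=2$.

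At any date of a kept window, $\theta_t-\widetilde\theta_t$ is a contrast with bounded coefficients involving dates at most $2h$ apart. Its mean square is at most $C\tau^2(h/T)^{2s}$, by \eqref{eq:spectral} if $s<q$ and by Taylor's formula if $s=q$. Hence, by \eqref{eq:norm},
\[
\E\bigl\|(\theta-\widetilde\theta)/\tau\bigr\|^2\le C\,\frac LM\,n\sum_h(h/T)^{2s}\le\frac{CLn}{M^{2s+1}}\to0 .
\]
The joint law of $f$, the marks and the data therefore changes by $o(1)$ in total variation when the data are generated from $\widetilde\theta$ instead of $\theta$. Under $\widetilde\theta$, validity implies that the probability that some interval of $\mathcal I$ lies inside a kept window is at most $\alpha$. Under $\theta$, this probability is thus at most $\alpha+o(1)$.

Under $\theta$, the collection $\mathcal I$ is independent of the marks. Condition on it, and suppose that $|\mathcal I|\ge M$. At least $M/2$ of its intervals have at most $2T/M$ dates. Place each such interval $I$ in a window with $h/2<|I|\le h$. A window receives at most three intervals, so at least $M/6$ distinct windows are used. The probability that none of them is marked is at most $e^{-L/6}$.

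Otherwise take the first marked one, in some fixed order. It meets at most four windows for each value of $h$ at least as large as its own, so it fails to be kept with probability at most $CL(\log T)/M$. Thus, given $|\mathcal I|\ge M$, some interval lies inside a kept window with probability $1-o(1)$. It follows that $\P(|\mathcal I|\ge M)\le\alpha+o(1)$. \qed

\end{document}
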